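# Near-Optimal Weighted Matchings from the Order of the Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $\varepsilon>0$ we select $O(n)$ edges of an arbitrary graph, using only the order of its edges by weight. For all nonnegative weights that agree with this order, the selected edges contain a matching of at least $1-\varepsilon$ times the maximum weight. The selection is deterministic and takes time $O(m\log n)$. To find such a matching it suffices to read $O(\log n)$ weights, chosen in advance. The hidden constants are doubly exponential in $\varepsilon^{-1}\log\varepsilon^{-1}$.

The Path Growing Algorithm of Drake and Hougardy also selects $O(n)$ edges by comparisons, but it compares only edges with a common vertex and achieves $1/2$. We prove that with such comparisons no selection of $o(n\log n)$ edges guarantees a constant larger than $1/2$.

**Keywords.** approximation algorithms, maximum weight matching, comparison-based algorithms, sparsification, lower bounds

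## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices, $m\ge1$ edges and weights $w:E\to\mathbb R_{\ge0}$. A *matching* is a set of pairwise disjoint edges, and the weighted matching problem asks for one of largest total weight. We write $\mathrm{opt}(H,w)$ for the largest weight of a matching contained in $H\subseteq E$.

The Path Growing Algorithm of Drake and Hougardy [7] achieves half of $\mathrm{opt}(E,w)$ in linear time. It has two stages. The first uses only comparisons and selects fewer than $n$ edges, which form disjoint paths. The second reads the weights of these edges and returns a matching among them. The greedy algorithm, the algorithm of Preis [15] and the Global Paths Algorithm of Maue and Sanders [13] fit the same pattern, and they too guarantee $1/2$. Ratios of $2/3-\varepsilon$ [14, 16] and $1-\varepsilon$ [8] are attainable in linear time, but those algorithms compute with the weights of all edges. In this paper we ask how far the two-stage pattern can be taken.

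A *selection algorithm* receives $G$ and the outcomes of comparisons, and returns a set $H\subseteq E$. It has *performance ratio* $c$ if $\mathrm{opt}(H,w)\ge c\cdot\mathrm{opt}(E,w)$ for all nonnegative weights $w$ that agree with the comparisons. For randomized algorithms the left side is an expectation. There are two natural kinds of input.

* A *global order* lists all edges, and $w$ agrees with it if $w$ is nonincreasing along the list. The Global Paths Algorithm uses this input.
* *Local orders* list the edges at each vertex, and $w$ agrees with them if $w$ is nonincreasing along each list. The first stage of the Path Growing Algorithm needs no more than this.

If $H$ has to be a matching itself, a path of three edges shows that deterministic algorithms cannot exceed $1/2$ with either input. If $H$ may have $O(n)$ edges, the two inputs turn out to be as different as possible. **A global order allows the ratio $1-\varepsilon$ (Theorems 1 and 2), while local orders allow exactly $1/2$ (Theorem 3).** Thus the Path Growing Algorithm is optimal among all selection algorithms that use local orders and keep $O(n)$ edges, even randomized ones with unlimited running time. We know of no earlier selection of $O(n)$ edges with a ratio above $1/2$ for either input.

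Anshelevich and Sekar [2] studied how well a single matching can be chosen from local orders, mainly for metric weights. Amanatidis et al. [1] added value queries, in a setting where the two ends of an edge may value it differently. Behnezhad and Derakhshan [4] obtained sparse subgraphs with ratio $1-\varepsilon$ when the weights are known and edges fail independently. Assadi, Jiang and Xiang [3] recently proved that $1/2$ is optimal for single-pass semi-streaming algorithms. That bound restricts memory, whereas our algorithms see the whole graph and are denied only the weights.

We use several known ideas. The doubling of masses in Section 2 is Clarkson's reweighting [6]. Lemma 1 is an energy increment argument as in [10], and the grouping of weights in Section 4 is due to Gupta and Peng [12]. The lower bound combines a small vertex cover with rarely useful edges, as Goel, Kapralov and Khanna do [11]. Its edges, which are labelled by one uncovered point of a set system, are in the spirit of the induced matchings of Birk, Linial and Meshulam [5].

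## 2 The Ordered Selection Algorithm

Fix $0<\varepsilon<1$ and put
$$r=\lceil 40/\varepsilon\rceil,\qquad W=r^{r-1},\qquad k=7W^2r,\qquad L=k^{4k^5+1},\qquad q=4WL .$$
Constants in $O(\cdot)$ may depend on $\varepsilon$. Running times refer to a RAM with words of $O(\log n)$ bits.

The main subroutine handles integer weights between $0$ and $W$. Its input is an ordered edge set $F=(e_1,\dots,e_\ell)$ and a number $\mu$ such that no matching in $F$ has more than $\mu$ edges. For $t\in\{0,\dots,\ell\}^W$ define
$$w_t(e_p)=\max\{j: p\le t_j\},\qquad f(t)=\mathrm{opt}(F,w_t),$$
where the maximum of the empty set is $0$. The function $f$ is nondecreasing in each coordinate and is at most $W\mu$. Every nonincreasing $u:F\to\{0,\dots,W\}$ equals $w_t$ for $t_j=|\{e:u(e)\ge j\}|$.

A *box* $[a,b]$ is a product of $W$ intervals $[a_j,b_j]\subseteq\{0,\dots,\ell\}$. Its *gap* is $f(b)-f(a)$. A position $p\in\{1,\dots,\ell\}$ *splits* the box if $a_j<p\le b_j$ for some $j$.

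The subroutine, shown in Figure 1, cuts $\{0,\dots,\ell\}$ into a constant number of intervals so that all boxes formed from them have a small gap. One matching per box then serves all weight functions in that box.

Duan and Pettie [8] compute a $(1-\delta)$-approximate maximum weight matching deterministically in time $O(m\delta^{-1}\log\delta^{-1})$. Let $N_t$ be their output for $(F,w_t)$ and $\delta=1/(Wr)$. Then
$$f(t)-\mu/r\le w_t(N_t)\le f(t). \tag{1}$$
Call a box *bad* if $w_b(N_b)-w_a(N_a)>2\mu/r$. By (1), a bad box has a gap larger than $\mu/r$.

```
CutAndMatch (F = (e_1,...,e_ℓ), μ)

1  ρ(p) := 1 for p = 1,...,ℓ
2  repeat
3     cut {0,...,ℓ} into at most q intervals [α,β], each with
         ρ(α+1) + ... + ρ(β) ≤ (ρ(1) + ... + ρ(ℓ)) / q
4     compute N_a and N_b for every box [a,b] formed from these intervals
5     if some box is bad, choose one and
         double ρ(p) for every position p that splits it
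6  until no box is bad
7  select the edges of N_a for every box [a,b]
8  mark e_α for every interval [α,β] with α ≥ 1
```
Figure 1: The subroutine for bounded integer weights.

Line 3 is done by making each interval in turn as long as possible. For every interval but the last, the positions $\alpha+1,\dots,\beta+1$ then carry more than $1/q$ of the total mass $\rho$. These sets of positions are disjoint, so at most $q$ intervals arise.

The whole algorithm is shown in Figure 2. Let $M_0$ be the greedy matching for the given order. For an integer $i$, let $E_i$ be the longest prefix of the order that contains at most $2^i$ edges of $M_0$. It is empty for $i<0$. As $M_0\cap E_i$ is a maximal matching of $E_i$, no matching in $E_i$ has more than $2^{i+1}$ edges. Put $\lambda=\lceil\log_2(Wr)\rceil$.

```
OrderedSelection (G = (V,E), a global order of E)

1  compute the greedy matching M_0
2  for i := 0 to ⌈log₂|M_0|⌉ do
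3     F_i := E_i \ E_(i−λ)
4     CutAndMatch(F_i, 2^(i+1))
5  return the set H of selected edges and the set Z of marked edges
```
Figure 2: The Ordered Selection Algorithm. It never reads a weight.

## 3 The running time is O(m log n)

**Theorem 1** *For fixed $\varepsilon$, the Ordered Selection Algorithm runs in time $O(m\log n)$. It returns sets with $|H|\le 4q^Wn$ and $|Z|\le q\lceil\log_2 n\rceil$.*

It is not obvious that the subroutine stops at all. For a general monotone function, such as the indicator of $t_1+t_2\ge \ell$, no constant number of intervals makes all gaps small. What helps is that the heavy edges of some optimal matchings can be combined, on average, with the light edges of others. Lemma 3 makes this precise, and the next two lemmas prepare for it.

**Lemma 1** *Let $x_1,\dots,x_T$ be real vectors with $\|x_i\|^2\le4\mu$. For a nonempty set $C$ of indices let $x(C)$ be the average of the $x_i$, $i\in C$. There is a set $C$ with $|C|\ge kT/L$ such that*
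$$\|x(D)-x(C)\|\le\sqrt\mu/k^2\quad\text{for all } D\subseteq C\text{ with } |C|/k\le|D|\le|C|/2 .$$

**Proof.** Start with $C=\{1,\dots,T\}$. Suppose that some $D$ violates the inequality, and let $\pi=|D|/|C|$. Then
$$\pi\|x(D)\|^2+(1-\pi)\|x(C\setminus D)\|^2\ \ge\ \|x(C)\|^2+\pi\|x(D)-x(C)\|^2\ >\ \|x(C)\|^2+\mu/k^5 .$$
So we can replace $C$ by $D$ or by $C\setminus D$ and increase $\|x(C)\|^2$ by more than $\mu/k^5$. The size of $C$ drops by a factor of at most $k$. This can happen at most $4k^5$ times, and $k^{-4k^5}=k/L$. $\square$

**Lemma 2** *For every $t$ there are $y\in\mathbb R_{\ge0}^V$ and $\zeta\in\mathbb R_{\ge0}^F$ such that the function $c(\{v,v'\})=y(v)+y(v')+\zeta(\{v,v'\})$ satisfies*

(a) *$c(e)\ge w_t(e)$ for all $e\in F$,*

(b) *$c(M)\le(1+1/k)f(t)$ for every matching $M\subseteq F$,*

(c) *$\|y\|^2+\|\zeta\|^2\le6kW^2\mu$.*

**Proof.** By Edmonds' duality theorem [9] there are nonnegative numbers $y(v)$ for the vertices and $z(B)$ for the odd sets $B\subseteq V$, $|B|\ge3$, with two properties. Every edge $e=\{v,v'\}$ satisfies $y(v)+y(v')+\sum_{B\supseteq e}z(B)\ge w_t(e)$, and the cost
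$$\sum_v y(v)+\sum_B z(B)\frac{|B|-1}2$$
equals $f(t)$.

For each $B$ with $|B|>2k+1$, add $z(B)/2$ to $y(v)$ for all $v\in B$ and set $z(B)$ to zero. The edge inequalities remain true. The cost is now at most $(1+1/k)f(t)\le2W\mu$.

Put $\zeta(e)=\sum_{B\supseteq e}z(B)$, and finally reduce to $W$ every entry of $y$ and $\zeta$ that exceeds $W$. Then (a) holds because $w_t\le W$. A matching has at most $(|B|-1)/2$ edges inside $B$, which gives (b). For (c),
$$\|y\|^2+\|\zeta\|^2\le W\Big(\sum_v y(v)+\sum_B z(B)\binom{|B|}2\Big)\le W(2k+1)\cdot2W\mu\le 6kW^2\mu . \qquad\square$$

**Lemma 3** *Consider a list of $T\ge L$ boxes, repetitions allowed, such that each position splits at most $T/L$ of them. Then some box in the list has a gap of at most $\mu/r$.*

**Proof.** For a matching $M\subseteq F$ define
$$\varphi(M)=\big(\mathbf 1_{V(M)},\ \mathbf 1_M,\ |M|/\sqrt\mu\,\big)\in\mathbb R^V\times\mathbb R^F\times\mathbb R,$$
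where $V(M)$ is the set of matched vertices. For each box $[a,b]$ fix an optimal matching for $w_b$, and let $M_j$ be the set of its edges of weight exactly $j$. Assign to the box the vector $(\varphi(M_1),\dots,\varphi(M_W))$. Its squared length is $3\sum_j|M_j|+\sum_j|M_j|^2/\mu\le4\mu$. Let $C$ be the set of boxes given by Lemma 1. Then $|C|\ge kT/L\ge k$.

For each $j$, let $D_j$ consist of $\lceil|C|/k\rceil$ boxes of $C$ with the smallest values of $b_j$. Let $t_j$ be the largest value of $b_j$ in $D_j$. Note that $|C|/k\le|D_j|\le2|C|/k\le|C|/2$. We compare both corners of the boxes in $C$ with the point $t=(t_1,\dots,t_W)$.

*Lower corners.* A box of $C\setminus D_j$ has $b_j\ge t_j$. If it also has $a_j<t_j$, it is split by the position $t_j$. Hence at most $2|C|/k+T/L\le3|C|/k$ boxes of $C$ have $a_j<t_j$. All but a fraction $3W/k$ of the boxes in $C$ therefore satisfy $a\ge t$, and
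$$\operatorname*{avg}_C f(a)\ge(1-3W/k)f(t). \tag{2}$$

*Upper corners.* Take $y,\zeta,c$ from Lemma 2 for the point $t$, and put $\gamma_j=(y,\zeta,-j\sqrt\mu)$. Then
$$\langle\gamma_j,\varphi(M_j)\rangle=c(M_j)-j|M_j|,\qquad \|\gamma_j\|\le3W\sqrt{k\mu}.$$
For a box in $D_j$, every edge $e_p\in M_j$ has $p\le b_j\le t_j$, and so $c(e_p)\ge w_t(e_p)\ge j$. Thus $c(M_j)-j|M_j|$ is nonnegative for all boxes in $D_j$. By Lemma 1 and the Cauchy–Schwarz inequality, its average over $C$ is at least
$$-3W\sqrt{k\mu}\cdot\sqrt\mu/k^2\ \ge\ -3W\mu/k .$$
Now sum over $j$. For each box, $\sum_j j|M_j|=f(b)$, and $\sum_jc(M_j)\le(1+1/k)f(t)$ by Lemma 2(b). This gives
$$\operatorname*{avg}_C f(b)\le(1+1/k)f(t)+3W^2\mu/k. \tag{3}$$

Subtract (2) from (3) and use $f(t)\le W\mu$. The average gap in $C$ is at most $7W^2\mu/k=\mu/r$. $\square$

**Proof of Theorem 1.** Consider one call of CutAndMatch, and suppose that it doubles masses in $T=2L\lceil\log_2(2\ell)\rceil$ iterations. The positions that split the chosen box carry at most a fraction $W/q=1/(4L)$ of the mass. So the total mass after these iterations is at most
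$$\ell\,(1+1/(4L))^T\le \ell\cdot 2^{T/(2L)}\le2^{T/L}.$$
A position that splits $s$ of the chosen boxes has mass $2^s$, and hence $s\le T/L$. By Lemma 3 one of the chosen boxes has a gap of at most $\mu/r$. This is impossible, since they are all bad.

The call therefore ends within $T=O(\log n)$ iterations, and all masses are integers of size $O(\ell^2)$. An iteration computes at most $2q^W$ matchings and takes time $O(\ell)$, as vertices not touched by $F$ can be ignored. Each edge belongs to at most $\lambda$ of the sets $F_i$, so the total time is $O(m\log n)$.

The call for $F_i$ selects at most $q^W2^{i+1}$ edges and marks at most $q$. There are at most $\lceil\log_2n\rceil$ calls, and $\sum_i2^{i+1}\le8|M_0|\le4n$. $\square$

## 4 The performance ratio is 1 − ε

For weights $w$ that agree with the global order, define
$$\tilde w(e)=\max\{w(z): z\in Z,\ z=e\text{ or } z\text{ comes after } e\}.$$
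Then $\tilde w\le w$, and $\tilde w$ is determined by the weights of the $O(\log n)$ marked edges.

**Theorem 2** *For all $w:E\to\mathbb R_{\ge0}$ that are nonincreasing along the given global order,*
$$\mathrm{opt}(H,w)\ \ge\ \mathrm{opt}(H,\tilde w)\ \ge\ (1-\varepsilon)\,\mathrm{opt}(E,w).$$

Applying [8] to $(H,\tilde w)$ therefore yields a matching with ratio $1-2\varepsilon$, after reading only the weights in $Z$.

**Proof.** Let $M^*$ be an optimal matching for $w$ without edges of weight zero. We group its edges by weight, find a matching in $H$ for each group, and merge these matchings.

*Grouping.* For an offset $o\in\{0,\dots,r-1\}$ and an integer $g$, put $\theta_g=r^{rg+o}$. Group $g$ consists of the edges $e\in M^*$ with $r\theta_g\le w(e)<W\theta_g$. Each edge of $M^*$ lies in no group for exactly two offsets. We may thus fix an offset for which the groups together weigh at least $(1-2/r)w(M^*)$. From now on $g$ ranges over the nonempty groups.

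Define $u_g(e)=\min\{W,\lfloor w(e)/\theta_g\rfloor\}$ for all $e\in E$. An edge of group $g$ has $\theta_gu_g(e)\ge(1-1/r)w(e)$, so
$$\sum_g\theta_gu_g(M^*)\ge(1-3/r)\,w(M^*). \tag{4}$$
Let $n_g$ be the number of edges of $M_0$ with weight at least $\theta_g$. The first edge of the order is one of them, so $n_g\ge1$. Summing a geometric series for each edge of $M_0$ gives
$$\sum_g\theta_gn_g\le2w(M_0)\le2w(M^*). \tag{5}$$

*One matching per group.* Choose $i\ge0$ with $2^{i-1}<n_g\le2^i$, and let $\mu=2^{i+1}<4n_g$. The function $u_g$ vanishes outside $E_i$. The edges of $M^*$ in $E_{i-\lambda}$ contribute at most $W2^{i-\lambda+1}\le\mu/r$ to $u_g(M^*)$.

Consider the call for $F_i$. On $F_i$ we have $u_g=w_t$ for $t_j=|\{e\in F_i:u_g(e)\ge j\}|$, and we have just seen that $f(t)\ge u_g(M^*)-\mu/r$. Let $[a,b]$ be the box of the last iteration that contains $t$. It is not bad, so by (1)
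$$w_a(N_a)\ge w_b(N_b)-2\mu/r\ge f(t)-3\mu/r\ge u_g(M^*)-16n_g/r. \tag{6}$$

Let $M_g\subseteq H$ consist of the edges of $N_a$ with $w_a(e)\ge1$. Give each of them the *value* $\theta_gw_a(e)$, which lies between $\theta_g$ and $W\theta_g=\theta_{g+1}/r$.

This value is at most $\tilde w(e)$. Indeed, let $j=w_a(e)$ and let $z$ be the edge in position $a_j$ of $F_i$. Then $z$ is marked and does not come before $e$. Since $a_j\le t_j$, we have $u_g(z)\ge j$ and hence $w(z)\ge j\theta_g$.

By (4), (5) and (6), the matchings $M_g$ have a total value of at least $(1-35/r)w(M^*)$.

*Merging.* Delete an edge from $M_g$ if it shares a vertex with an edge of some original $M_{g'}$, $g'>g$. The remaining edges form a matching in $H$. An edge of $M_{g'}$ causes at most two deletions in each $M_g$ with $g<g'$. Their total value is at most
$$2\sum_{g<g'}\theta_{g+1}/r\le4\theta_{g'}/r,$$
which is at most $4/r$ times the value of that edge. The remaining matching thus has value, and therefore $\tilde w$-weight, at least $(1-4/r)(1-35/r)w(M^*)\ge(1-\varepsilon)w(M^*)$. $\square$

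## 5 With local orders the best ratio is 1/2

**Theorem 3** *For every $\varepsilon>0$ there is a $c>0$ such that for all sufficiently large $n$ there is a bipartite graph on $n$ vertices, with local orders, that has the following property. For every random edge set $H$ with $\mathbb E|H|\le c\,n\log n$ there are distinct positive weights $w$ that agree with the local orders and satisfy*
$$\mathbb E\,\mathrm{opt}(H,w)\le(1/2+\varepsilon)\,\mathrm{opt}(E,w).$$

**Proof.** The notation of this proof is independent of the previous sections. Every edge will carry a subset of a ground set $\Omega$, and the subsets at each vertex will be nested. Each point of $\Omega$ then defines weights that agree with the local orders.

*Scales.* Choose an integer $k\ge2$ with $(2k+1)/(4k-3)\le1/2+\varepsilon/2$. Let $D$ be the product of $p^{6k^2-1}$ over all primes $p<3k$. For a positive integer $h$, chosen later, let $R=\{hd: d\text{ divides }D\}$.

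The exponents of $d$ range independently over $6k^2$ values each. If $1\le i,j<3k$, multiplication by $i/j$ changes these exponents by at most $6k$ in total. Hence
$$si/j\in R\quad\text{for at least }(1-1/k)|R|\text{ elements }s\in R. \tag{7}$$

*Vertices.* Let $|\Omega|=3khD$. For $s\in R$, an *$s$-chain* is a sequence
$$A_k\subset A_{k+1}\subset\dots\subset A_{3k-1}\subseteq\Omega,\qquad |A_i|=is .$$
Let $c_s\le(2k+1)^{|\Omega|}$ be the number of $s$-chains. Let $P$ be a multiple of $P_0=\prod_{s\in R}sc_s$.

For each $s\in R$ create $P/s$ left vertices and $P/s$ right vertices. Each carries an $s$-chain, and on each side all $s$-chains occur equally often. Put $Q=P/|\Omega|$. By symmetry, for every $s$, every $\omega\in\Omega$ and each side,

* exactly $kQ$ vertices have an $s$-chain with $\omega\in A_k$, and
* for each $i$ with $k<i<3k$, exactly $Q$ vertices have an $s$-chain with $\omega\in A_i\setminus A_{i-1}$.

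*Edges.* Join a left vertex with chain $A$ to a right vertex with chain $B$ if, for some $i$ with $k<i<3k$,
$$A_i=B_{4k-i}\qquad\text{and}\qquad |A_i\setminus(A_k\cup B_k)|=1 .$$
The index $i$ is determined by the two scales. For this edge $e$ put $S(e)=A_i$, and call the single point of $A_i\setminus(A_k\cup B_k)$ its *label*. In addition, join every vertex with chain $A$ to a new leaf by an unlabelled edge $e$ with $S(e)=A_k$. The graph is simple and bipartite.

List all edges by nonincreasing $|S(e)|$, and let each vertex inherit its local order from this list. The sets $S(e)$ at a vertex belong to its chain. So for every $\omega\in\Omega$ the weights
$$w_\omega(e)=\begin{cases}1&\text{if }\omega\in S(e),\\0&\text{otherwise}\end{cases}$$
agree with the local orders.

*Small selections contain only light matchings.* Let $C_\omega$ be the set of vertices whose chain has $\omega\in A_k$. It has $2k|R|Q$ elements. It covers every edge of weight $1$, except for those with label $\omega$.

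Suppose that $\mathbb E|H|\le|R|P$. Each edge has at most one label. So for some $\omega$ the expected number of edges in $H$ with label $\omega$ is at most $|R|P/|\Omega|=|R|Q$. For this $\omega$,
$$\mathbb E\,\mathrm{opt}(H,w_\omega)\le(2k+1)|R|Q. \tag{8}$$

*The whole graph contains a heavy matching.* Match every vertex of $C_\omega$ to its leaf. Next take $s\in R$ and $k<i<3k$, put $j=4k-i$, and suppose that $s'=si/j$ lies in $R$. Let $X$ be the set of the $Q$ left vertices that have an $s$-chain with $\omega\in A_i\setminus A_{i-1}$. Let $Y$ be the set of the $Q$ right vertices that have an $s'$-chain with $\omega\in B_j\setminus B_{j-1}$.

We claim that there is an edge with label $\omega$ between $X$ and $Y$. Take any set $S\subseteq\Omega$ of size $is=js'$ that contains $\omega$. Both $ks$ and $ks'$ are smaller than $|S|$. Since $i+j=4k$,
$$ks+ks'=|S|\,(k/i+k/j)\ge|S| .$$
So $S\setminus\{\omega\}$ is the union of two sets $A_k$ and $B_k$ of sizes $ks$ and $ks'$. They extend to chains with $A_i=B_j=S$ and $\omega\notin A_{i-1}\cup B_{j-1}$, which proves the claim.

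The permutations of $\Omega$ that fix $\omega$ act transitively on the chains occurring in $X$, and also on those occurring in $Y$. As $|X|=|Y|$, the edges with label $\omega$ between $X$ and $Y$ form a regular bipartite graph of positive degree. It has a perfect matching, whose $Q$ edges have weight $1$.

Different pairs $(s,i)$ give disjoint sets $X$ and disjoint sets $Y$, and all of them avoid $C_\omega$. By (7) there are at least $(2k-1)(1-1/k)|R|\ge(2k-3)|R|$ such pairs. Therefore
$$\mathrm{opt}(E,w_\omega)\ge(4k-3)|R|Q. \tag{9}$$
By (8) and (9) the ratio is at most $1/2+\varepsilon/2$. To make the weights distinct and positive, add $\eta(m+1-p)$ to the weight of the $p$-th edge of the list. For sufficiently small $\eta>0$ the ratio stays at most $1/2+\varepsilon$.

*Size.* The graph has $n'=4\sum_{s\in R}P/s\le4|R|P/h$ vertices. For $P=P_0$ this number is at most $2^{\beta h}$, where $\beta$ depends only on $k$. Given a large $n$, take $h=\lfloor(\log_2n)/\beta\rfloor$, and let $P$ be the largest multiple of $P_0$ with $n'\le n$. Then $n'\ge n/2$, and we add $n-n'$ isolated vertices. The bound allowed for $\mathbb E|H|$ is $|R|P\ge hn/8\ge c\,n\log n$ for a suitable $c>0$. $\square$

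## 6 Concluding remarks

The $O(\log n)$ marked edges cannot be replaced by fewer, if they are chosen deterministically in advance and the ratio is to reach $3/4$. Take $\Theta(\log n)$ blocks, where block $i$ consists of $10^i$ disjoint paths of three edges. Order the edges block by block, with the middle edges of each block first. Suppose that no weight in block $i$ is read. Give weight $1$ to the earlier blocks and to the middle edges of block $i$, and weight $0$ to the later blocks. The outer edges of block $i$ may now all have weight $0$ or all have weight $1$. If the output contains at most two thirds of these middle edges, its ratio is at most $8/11$ in the first case. Otherwise it is at most $7/10$ in the second.

Local orders remain weaker than a global order well beyond $n\log n$ edges. For every $\delta>0$ there are bipartite graphs with $N$ vertices on each side whose edges split into $\tau=N^{\Omega_\delta(1/\log\log N)}$ induced matchings of size $(1/2-\delta)N$ [11]. Attach a leaf to each vertex and rank the new edge last. A selection of $o(\tau N)$ edges contains only $o(N)$ edges of one of the induced matchings. Give weight $0$ to the leaf edges at the vertices of this matching, and weight $1$ to all other edges. The ratio is then at most $2/3+O(\delta)+o(1)$. We do not know whether $n\log^{O(1)}n$ edges suffice to beat $1/2$.

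Theorem 3 concerns algorithms whose final matching lies in the selected set. It covers the dynamic programming variant proposed in [7], but not algorithms that return to the whole graph after reading some weights.

Finally, the constant $q^W$ is $2^{2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}}$, so the Ordered Selection Algorithm is not practical as it stands. It is open whether $n\cdot\mathrm{poly}(1/\varepsilon)$ edges suffice, and whether they can be selected by comparisons in linear time.
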